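# Sharp error bounds and variable selection for regression with graph-structured covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the covariates of a linear model are the vertices of a graph, the graph-constrained estimate (Grace) adds a Laplacian quadratic form to the Lasso penalty. Existing error bounds for this estimate are one-sided, and for well-conditioned designs they show no benefit from the graph. In this paper we determine the risk of Grace for every coefficient vector and every pair of tuning parameters. It is the sum of a thresholding bias, a smoothing bias and an explicit noise term, up to constant factors in the risk and in the $L_1$ tuning parameter. The constants depend only on the conditioning of the design and, if the Laplacian is normalized, on the ratio of degrees. We deduce a necessary and sufficient condition for $L_2$ consistency, give an upper bound for $p>n$, and extend the sign consistency theorem for Grace to penalties below the noise level. Examples show that Grace can beat the Lasso by a power of $p$.

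## 1. Introduction

Least squares with an $L_1$ penalty [Tibshirani (1996)] is by now well understood. Zhao and Yu (2006) and Wainwright (2009) gave conditions under which the Lasso recovers the signs of the coefficients. Bellec, Lecué and Tsybakov (2018) showed that it attains the minimax rate $\sigma^2q\log(ep/q)/n$ when $q$ of the $p$ coefficients are nonzero. Bellec (2018) gave lower bounds on its error through analogues of bias and variance. Lecué and Shang (2026) obtained matching bounds at each coefficient vector for Gaussian designs with diagonal covariance.

Less is known when the penalty also uses a graph on the covariates. Li and Li (2008) introduced Grace, and Li and Li (2010) proved a risk bound (their Theorem 3.1) and a sign consistency theorem (their Theorem 3.3). The risk bound is never below order $\sigma^2p/n$. The closest later work is that of Hebiri and van de Geer (2011), who replaced $p$ by $q\log p$ under a restricted eigenvalue condition. In their bounds the Laplacian helps only by improving the restricted eigenvalue. Li et al. (2018) and Tran, Wei and Donnat (2022) studied related estimates with a total variation penalty, and Huang et al. (2011) proved an oracle property after replacing the $L_1$ penalty by a concave one. To our knowledge, the available sparse error bounds and selection results for Grace all require the $L_1$ penalty to dominate the noise at each vertex. They therefore cannot show any gain from averaging the noise over neighbors.

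In this paper we replace the risk bound of Li and Li (2010) by a two-sided bound under the same design condition. It holds for all tuning parameters and assumes neither sparsity nor smoothness. We also extend the bound of Hebiri and van de Geer (2011) and the sign consistency theorem of Li and Li (2010) to small $L_1$ penalties.

The proofs use the fact that a Laplacian has nonpositive off-diagonal entries. The basic device, multiplying an equation by a monotone function of its solution, comes from elliptic equations [Stampacchia (1965); Kato (1972); Brezis and Strauss (1973)]. Ouyang, Spector and Stockdale (2026) recently used a related variational problem to obtain dimension-free estimates in harmonic analysis.

Section 2 defines the estimate and the quantities that govern its risk. Section 3 states the results, Section 4 evaluates them on several graphs, and Section 5 discusses their limits. The proofs are in the Appendix.

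## 2. Regression with covariates on a graph

Consider the model
$$
y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
$$
where $X$ is a fixed $n\times p$ matrix and $C=X^TX/n$ has unit diagonal. The first $q\le p$ entries of $\beta$, denoted by $\beta_{(1)}$, are nonzero and the others are zero. Vectors and matrices are partitioned accordingly. We write $\|\cdot\|$ for the Euclidean norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

### 2.1. The graph-constrained estimate

The covariates are the vertices of a graph with edge weights $w(i,j)>0$ and degrees $d_j=\sum_{i\sim j}w(i,j)$. The normalized Laplacian $L$ is the symmetric matrix with
$$
x^TLx=\sum_{i\sim j}w(i,j)\Big(\frac{x_i}{\sqrt{d_i}}-\frac{x_j}{\sqrt{d_j}}\Big)^2 .
$$
For $\lambda_1>0$ and $\lambda_2\ge0$, Grace is
$$
\hat\beta\in\operatorname*{argmin}_x\ \{\|y-Xx\|^2+\lambda_1\|x\|_1+\lambda_2x^TLx\}.
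$$

Let $a_j^2$ be the ratio of $d_j$ to the smallest degree in the connected component of $j$, with $a_j=1$ at isolated vertices. Put $\omega=\max_ja_j$. Then $1\le a_j\le\omega$ and, for some weights $\tilde w>0$,
$$
z^TLx=\sum_{i\sim j}\tilde w(i,j)\Big(\frac{z_i}{a_i}-\frac{z_j}{a_j}\Big)\Big(\frac{x_i}{a_i}-\frac{x_j}{a_j}\Big). \tag{2.1}
$$
Our theorems use only (2.1). They therefore also hold, with $\omega=1$, for the unnormalized Laplacian of any weighted graph.

### 2.2. The bias and noise terms

Set
$$
\lambda=\frac{\lambda_1}{2n},\qquad \tau=\frac{\lambda_2}{n},\qquad \nu=\frac{\sigma}{\sqrt n},\qquad K=\tau L,\qquad \xi=\frac{X^T\varepsilon}{n}.
$$
The matrix $F_t=(I+tK)^{-1}$ smooths a vector over the graph. The smoothed noise $F_t\xi$ has variance
$$
v_j(t)=\nu^2(F_tCF_t)_{jj}
$$
at vertex $j$. For $\mu>0$ define
$$
\Psi(\mu)=\sum_{j=1}^p\min(\beta_j^2,\mu^2)+\|\beta-F_1\beta\|^2,
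$$
$$
N(\mu)=\sum_{j=1}^p\ \sup_{0<t\le1}\ t^2v_j(t)\exp\{-\mu^2/v_j(t)\},
$$
where a term with $v_j(t)=0$ is read as zero. Let $\Phi=\Psi+N$.

The two parts of $\Psi$ are the squared biases of soft thresholding and of Laplacian smoothing, each applied alone to noiseless data. The term $N$ does not involve $\beta$. It selects a separate amount of smoothing at each vertex. When $\tau=0$, $\Phi$ has the familiar form of the soft-thresholding risk [Donoho and Johnstone (1994)].

## 3. Error bounds and model selection consistency

We begin with the design condition of Li and Li (2010).

**(A1)** The eigenvalues of $C$ lie in $[b,B]$, where $b>0$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $b$, $B$ and $\omega$.

### 3.1. A two-sided error bound and $L_2$-consistency

Let $R(\beta)=\mathbb E\|\hat\beta-\beta\|^2$. Thus $R(0)$ is the risk of the same estimate when there is no signal. The following is our main result.

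**Theorem 3.1.** *Under (A1), for every graph, every $\beta\in\mathbb R^p$ and all $\lambda_1>0$, $\lambda_2\ge0$,*
$$
R(\beta)\asymp\Psi(\lambda)+R(0) \tag{3.1}
$$
*and*
$$
N(\omega\lambda)\lesssim R(0)\lesssim N(\lambda/5). \tag{3.2}
$$
*Consequently,*
$$
\Phi(\omega\lambda)\ \lesssim\ \mathbb E\|\hat\beta-\beta\|^2\ \lesssim\ \Phi(\lambda/5). \tag{3.3}
$$
*Relation (3.1) holds for any noise with mean zero and finite variance.*

Since $La=0$, the smallest eigenvalue of $C+K$ lies in $[b,B]$. The risk bound of Li and Li (2010) is therefore of order
$$
p\lambda^2+\tau^2\Lambda_{\max}^2(L)\|\beta\|^2+p\nu^2,
$$
where $\Lambda_{\max}$ denotes the largest eigenvalue. The three parts of $\Phi(\lambda/5)$ are at most $q\lambda^2$, $\tau^2\|L\beta\|^2$ and $Bp\nu^2$. So (3.3) sharpens each term, and its left side shows that only constants can be improved further.

The constants that multiply $\lambda$ disappear once the tuning is optimized.

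**Corollary 3.1.** *Under (A1), for every set $\mathcal C\subset\mathbb R^p$,*
$$
\inf_{\lambda,\tau}\ \sup_{\beta\in\mathcal C}R(\beta)\asymp\inf_{\lambda,\tau}\ \sup_{\beta\in\mathcal C}\Phi(\lambda).
$$
*Let $n\to\infty$ with $\sigma,b,B$ fixed and $\omega$ bounded, while $p$, $\beta$ and the graph vary. Then some deterministic choice of tuning parameters makes $\|\hat\beta-\beta\|\to0$ in probability if and only if $\inf_{\lambda,\tau}\Phi(\lambda)\to0$.*

The dependence on $\omega$ in (3.1) cannot be removed. Take $C=I$, a connected graph, and $\beta$ equal to a large multiple of $a$. As $\sigma\to0$ and $\tau\to\infty$, the risk tends to $\lambda^2\|a\|_1^2/\|a\|^2$, whereas $\Psi(\lambda)=p\lambda^2$. For a complete graph on $m^2$ vertices with a path of $m^3$ vertices attached, the ratio of these two quantities is of order $1/m$.

### 3.2. Error bound when $p$ exceeds $n$

We now replace (A1) by a restricted eigenvalue condition.

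**(RE)** There are $\kappa\in(0,1]$ and $q_0\ge1$ such that $x^T(C+K)x\ge\kappa\|x\|^2$ whenever $\|x\|_1\le\sqrt{q_0}\,\|x\|$.

**Theorem 3.2.** *Assume (RE) and let $B=\Lambda_{\max}(C)$. There is a random variable $\Gamma\ge0$ that vanishes when $\|\xi\|_\infty\le\lambda/2$ and satisfies $\mathbb E\Gamma^2\le c\,\omega^3N(\lambda/10)$ for an absolute constant $c$, with the following property. Put*
$$
D=2\lambda\sqrt q+\tau\|L\beta\|+4\sqrt{\omega B}\,\Gamma .
$$
*On the event $8D\le\lambda\sqrt{q_0}$, every Grace solution satisfies $\|\hat\beta-\beta\|\le7D/\kappa$.*

If $\lambda$ is a large multiple of $\nu\sqrt{\log p}$, then $\Gamma=0$ with high probability. The error is then governed by $\lambda\sqrt q+\tau\|L\beta\|$, as in Hebiri and van de Geer (2011). Theorem 3.2 also applies to much smaller $\lambda$, provided the graph makes $N$ small.

### 3.3. Model selection consistency

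Let $1\le q<p$, $A=C+K$ and $\theta=\operatorname{sign}(\beta_{(1)})$, and suppose that $A_{11}$ is invertible. The graph-constrained irrepresentable condition of Li and Li (2010) requires that, for some $\eta\in(0,1]$,
$$
\|A_{21}A_{11}^{-1}(\lambda\theta+K_{11}\beta_{(1)})-K_{21}\beta_{(1)}\|_\infty\le(1-\eta)\lambda. \tag{3.4}
$$
Define
$$
\Omega=C_{22}-A_{21}A_{11}^{-1}A_{12},\qquad \zeta=\xi_{(2)}-A_{21}A_{11}^{-1}\xi_{(1)},\qquad \rho=\min_{j\le q}\theta_j(A_{11}^{-1}C_{11}\beta_{(1)})_j .
$$
Let $\sigma_1$ and $\sigma_2(t)$ be the largest standard deviations among the entries of $A_{11}^{-1}\xi_{(1)}$ and of $(I+tK_{22})^{-1}\zeta$, respectively. As Meinshausen and Yu (2009) did for the Lasso, we allow a final thresholding step: $\hat\beta^{\,t}$ is $\hat\beta$ with all entries of size at most $\omega t\lambda$ set to zero.

**Theorem 3.3.** *Suppose that (3.4) holds, that $t\ge0$ satisfies $3\omega t\|\Omega\|_\infty<1$, and that for some $\alpha\in(0,1)$:*

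(a) $\ \eta\lambda\ge2\sigma_2(t)\sqrt{2\log\{2(p-q)/\alpha\}}$;

(b) $\ \rho>\sigma_1\sqrt{2\log(2q/\alpha)}+\lambda\|A_{11}^{-1}\theta\|_\infty+\omega t\lambda(1+\|A_{11}^{-1}A_{12}\|_\infty)$.

*Then, with probability at least $1-\alpha$, every Grace solution satisfies $\operatorname{sign}(\hat\beta^{\,t})=\operatorname{sign}(\beta)$.*

At $t=0$ there is no thresholding, and this is a nonasymptotic form of Theorem 3.3 of Li and Li (2010). Our $\rho$ equals theirs when $A_{11}^{-1}C_{11}\beta_{(1)}$ has the signs of $\beta_{(1)}$. The new case is $t>0$, where the penalty need only dominate the smoothed noise. Section 4.1 shows that this can lower the required signal strength by an unbounded factor.

## 4. Examples

Assume (A1). Let the graph be a disjoint union of complete graphs, or of $d$-dimensional tori with $d\ne4$, each with $m$ vertices and unit weights. Then $\omega=1$ and, with constants that may also depend on $d$,
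$$
[(I+rL)^{-2}]_{jj}\asymp(1+r)^{-\gamma}+m^{-1}\qquad(r\ge0),
$$
where $\gamma=2$ for complete graphs and $\gamma=\min(d/2,2)$ for tori. Indeed, the left side is the average of $(1+r\ell)^{-2}$ over the eigenvalues $\ell$ of $L$. These are $0$ and $m/(m-1)$ for a complete graph. For a torus they are of order $|k|^2m^{-2/d}$, with $k$ in a centered integer box, and the average is comparable to $m^{-1}+\int_{|x|\le1}(1+r|x|^2)^{-2}dx$.

It follows that $v_j(t)\asymp\nu^2\max\{(1+t\tau)^{-\gamma},m^{-1}\}$. Since $ve^{-\mu^2/v}$ increases with $v$, the two terms can be treated separately in $N$. Let $\tau\ge1$ and $\lambda\le\nu$. Up to constants, the supremum is attained at $t\tau=\min\{\tau,(\nu/\lambda)^{2/\gamma}\}$ for the first term and at $t=1$ for the second. Theorem 3.1 gives
$$
R(\beta)\asymp\Psi(\lambda)+\frac{p\nu^2}{\tau^2}\min\{\tau,(\nu/\lambda)^{2/\gamma}\}^{2-\gamma}+\frac{p\nu^2}{m}e^{-cm\lambda^2/\nu^2}, \tag{4.1}
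$$
with different constants $c$ in the upper and lower bounds.

For comparison, $\tau=0$ gives $N(\mu)=p\nu^2e^{-\mu^2/\nu^2}$. If a fixed fraction of the nonzero coefficients are at least of order $\nu$, the Lasso therefore has risk $\gtrsim q\nu^2$ for every $\lambda$.

### 4.1. Modules

Take complete graphs, and let $\beta$ be constant on each of $k=q/m$ of them and zero elsewhere. Let $m$ exceed a large multiple of $\log(ep/q)$. With $\lambda^2$ a large multiple of $\nu^2\log(ep/q)/m$ and $\tau^2\ge p/k$, formula (4.1) gives
$$
R(\beta)\lesssim\nu^2k\log(ep/q).
$$
This is $m$ times smaller than the minimax rate for $q$-sparse vectors. The term $p\nu^2/\tau^2$ in the lower bound shows that a large $\tau$ is needed. This agrees with the simulations of Li and Li (2010), where cross-validation chose the largest available $\lambda_2$ when the coefficients were smooth within modules.

For selection, take $C=I$, $\tau\ge\sqrt m$ and $t=1/4$. Then $\eta=1$, $\Omega=I$, $A_{12}=0$, $A_{11}^{-1}\theta=\theta$ and $\rho=\min_{j\le q}|\beta_j|$. Both $\sigma_1^2$ and $\sigma_2^2(t)$ are at most $17\nu^2/m$. As $p\to\infty$, Theorem 3.3 gives sign consistency once $\rho$ exceeds a constant times $\nu\sqrt{(\log p)/m}$.

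Thresholding is essential here. Without it, $\hat\beta_{(2)}=0$ forces $\lambda\ge\|\xi_{(2)}\|_\infty$. Averaging the optimality conditions over the weakest active module then forces $\rho\ge\|\xi_{(2)}\|_\infty-O_P(\nu/\sqrt m)$, which is of order $\nu\sqrt{\log(p-q)}$.

### 4.2. Images

Take one two-dimensional torus. Let $\beta_j=\nu f(j/p^{1/4})$, where $f\neq0$ is a fixed smooth function with compact support. Constants may now depend on $f$. Then $q\asymp p^{1/2}$ and $\|L\beta\|^2\lesssim\nu^2/q$. With $\tau=p^{5/12}$ and $\lambda^2=\nu^2p^{-1/6}$, formula (4.1) gives
$$
R(\beta)\lesssim\nu^2p^{1/3}.
$$

The Lasso has risk $\gtrsim\nu^2p^{1/2}$ for every tuning, and so does the Laplacian penalty alone. For the latter claim, let $\lambda\downarrow0$ in (3.3) to get the lower bound $\|\beta-F_1\beta\|^2+p\nu^2/(1+\tau)$. Since $\|F_1\beta\|\lesssim\|\beta\|_1(\tau^{-1}+p^{-1})^{1/2}$, the first term is $\gtrsim\nu^2q$ for large $p$ when $\tau$ exceeds a large multiple of $q$. Otherwise the second term is $\gtrsim\nu^2p/q$.

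### 4.3. Expanders

Suppose that the second smallest eigenvalue of the normalized Laplacian is at least $\gamma_0>0$, and that $q\le p/(2\omega^2)$. Then no tuning of Grace beats the best Lasso by more than a factor depending on $b,B,\omega$ and $\gamma_0$.

To see this, note that the projection of $\beta$ on $a$ has squared norm at most $\|\beta\|^2/2$. For $\tau\ge1$ the smoothing bias is therefore of order $\|\beta\|^2$, which is the risk of the Lasso as $\lambda\to\infty$. For $\tau\le1$ we have $v_j(1)\ge b\nu^2/9$. By (3.3), the risk is then at least a constant times that of the Lasso with parameter $15\omega\lambda/\sqrt b$.

## 5. Discussion

We have shown that, up to constants, the two penalties of Grace contribute their biases separately and interact only through the noise term $N$. The graph helps when it keeps $N$ small at values of $\lambda$ for which the Lasso would retain most of the noise.

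Several questions remain. The constants multiplying $\lambda$ in (3.2) do not match. The lower bound in (3.3) does not use $b$ and so holds for $p>n$, but it need not match Theorem 3.2 when $B/\kappa$ is large. Normalized Laplacians with very unequal degrees require a different bias term. Finally, we have not treated data-driven tuning or the sign-adjusted version of Grace.

## Appendix: Proofs

The optimality condition for Grace is
$$
C(\hat\beta-\beta)+K\hat\beta+\lambda\hat s=\xi,\qquad \hat s\in\partial\|\hat\beta\|_1. \tag{A.1}
$$
Let $J(x)$ minimize $\frac12\|x-u\|^2+\frac12u^TKu+\lambda\|u\|_1$ over $u$. Thus $u=J(x)$ satisfies
$$
(I+K)u+\lambda s=x,\qquad s\in\partial\|u\|_1. \tag{A.2}
$$
For a real function $\varphi$, let $\varphi[x]$ be the vector with entries $a_j\varphi(x_j/a_j)$. Put $|x|_\lambda=\{\sum_j\min(x_j^2,\lambda^2)\}^{1/2}$, so that $|x+z|_\lambda\le|x|_\lambda+\|z\|$. We use throughout that $F_ta=a$, that $tKF_t=I-F_t$, and that $F_t$ and $I-F_t$ are Euclidean contractions.

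### A.1. Properties of the Laplacian

The facts in the first lemma are classical. Part (iv) is a form of Hopf's maximal ergodic inequality, proved in the manner of Garsia (1965).

**Lemma A.1.**

(i) *If $\varphi$ is nondecreasing, then $\varphi[x]^TKx\ge0$. If it is also 1-Lipschitz, then $\varphi[x]^TKx\ge\varphi[x]^TK\varphi[x]$. If $s\in\partial\|x\|_1$, then $\sum_ja_js_j(Kx)_j\ge0$.*

(ii) *If $x_i/a_i$ is largest at $i=j$, then $(Kx)_j\ge0$.*

(iii) *$F_t$ has nonnegative entries, and $|(F_tx)_j|\le a_j\|x\|_\infty$.*

(iv) *The vector with entries $x_j^*=\sup_{0<t\le1}|(F_tx)_j|$ satisfies $\|x^*\|\le2\|x\|$.*

*Proof.* Parts (i) and (ii) hold term by term in (2.1). If $z+tKz=x$, then (ii) gives $\max_jz_j/a_j\le\max_jx_j/a_j$, and likewise for $-z$ and $-x$. This proves (iii).

For (iv), we may assume that $x\ge0$, by (iii), and that $t$ ranges over a finite set, by monotone convergence. Fix $\ell>0$. Let $U^t=tF_t(x-\ell a)$ and $V_j=\max(0,\max_tU_j^t)$. Then $V_j>0$ exactly when $x_j^*>\ell a_j$. For such a $j$, choose $t$ with $V_j=U_j^t$. Applying (ii) to $U^t-V$ gives
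$$
(KV)_j\le(KU^t)_j=x_j-\ell a_j-U_j^t/t\le x_j-\ell a_j .
$$
By (i) with $\varphi=\operatorname{sign}$, it follows that $\sum_ja_j(x_j-\ell a_j)1\{x_j^*>\ell a_j\}\ge0$. Integrating over $\ell>0$ gives $\frac12\|x^*\|^2\le x^Tx^*$, which proves (iv). ∎

### A.2. Separation of signal and noise

**Lemma A.2.** *Let $e=\hat\beta-\beta$ and $e'=J(\beta+\xi)-\beta$. Under (A1), $\|e'\|\le(B+1)\|e\|$ and $b\|e\|\le(B+1)\|e'\|$.*

*Proof.* The map $K+\lambda\partial\|\cdot\|_1$ is monotone, so (A.1) and (A.2) give $(Ce-e')^T(e-e')\le0$. Hence $e^TCe+\|e'\|^2\le(B+1)\|e\|\|e'\|$. ∎

**Lemma A.3.** *For all $\beta,\xi\in\mathbb R^p$,*
$$
\|J(\beta+\xi)-\beta-J(\xi)\|\le12\,\omega^{5/2}\big(|\beta|_\lambda+\|\beta-F_1\beta\|\big).
$$

*Proof.* Let $u=J(\beta+\xi)$, $u'=J(\beta)$ and $u^0=J(\xi)$, with subgradients $s,s',s^0$ as in (A.2). Put $\delta=\|\beta-u'\|$. Multiply the equation $\beta-u'=Ku'+\lambda s'$ by the vector $(a_js_j')$. Lemma A.1(i) gives $\lambda\|s'\|^2\le\omega\delta\|s'\|$, so $\lambda\|s'\|\le\omega\delta$.

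The vector $h=u-u'-u^0$ satisfies $(I+K)h=\lambda(s'+s^0-s)$. If $u_j'=0$, then $h_j=u_j-u_j^0$ and $(s_j^0-s_j)h_j\le0$. If $u'_j\ne0$, then $|s_j^0-s_j|\le2=2|s_j'|$. Multiplying the equation by $h$ therefore gives $\|h\|\le3\lambda\|s'\|\le3\omega\delta$. Thus $\|u-\beta-u^0\|\le4\omega\delta$.

It remains to bound $\delta$. Let $k=F_1\beta$ and $g=u'-k$. Then $(I+K)g=-\lambda s'$, so $|g_j|\le\omega\lambda$ by Lemma A.1(iii). Multiplying this equation by $\varphi[g]$, with $\varphi(x)=x|x|$, gives
$$
\sum_js_j'\,g_j|g_j|/a_j\le0 .
$$
Where $|g_j|>|k_j|$ we have $s_j'=\operatorname{sign}(g_j)$. The sum of $g_j^2$ over these indices is therefore at most $\omega$ times the sum over the others. Hence
$$
\|g\|^2\le(1+\omega)\sum_j\min(k_j^2,\omega^2\lambda^2)\le2\omega^3\big(|\beta|_\lambda+\|\beta-k\|\big)^2 .
$$
It follows that $\delta\le\|\beta-k\|+\|g\|\le3\omega^{3/2}(|\beta|_\lambda+\|\beta-k\|)$. ∎

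The next lemma shows that noise cannot hide either bias.

**Lemma A.4.** *Let $\mathbb E\xi=0$ and $R^\circ=\mathbb E\|J(\beta+\xi)-\beta\|^2<\infty$. Then $\Psi(\lambda)\le c\,\omega^4R^\circ$ for an absolute constant $c$.*

*Proof.* Let $u=J(\beta+\xi)$, with subgradient $s$. Put $\bar u=\mathbb Eu$, $\bar s=\mathbb Es$ and $r=\beta-\bar u$. Then
$$
r=K\bar u+\lambda\bar s,\qquad \|r\|^2+\mathbb E\|u-\bar u\|^2=R^\circ. \tag{A.3}
$$

Let $z=\varphi[\bar u]$ with $\varphi(x)=\operatorname{sign}(x)\min(x^2,\lambda^2)$, so that
$$
\omega^{-1}\min(\bar u_j^2,\lambda^2)\le|z_j|\le\min(\bar u_j^2,\omega\lambda^2).
$$
If $|u_j-\bar u_j|<|\bar u_j|$, then $s_jz_j=|z_j|$. Otherwise $s_jz_j\ge-|z_j|\ge|z_j|-2(u_j-\bar u_j)^2$. Taking expectations gives $\bar s^Tz\ge\|z\|_1-2R^\circ$. By (A.3) and Lemma A.1(i),
$$
\|z\|_1-2R^\circ\le\lambda^{-1}r^Tz\le(\omega R^\circ\|z\|_1)^{1/2}\le\tfrac12\omega R^\circ+\tfrac12\|z\|_1 .
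$$
Therefore
$$
|\bar u|_\lambda^2\le\omega\|z\|_1\le\omega(4+\omega)R^\circ. \tag{A.4}
$$

Next let $e=\bar u-F_1\bar u$. By (A.3), $e=F_1(r-\lambda\bar s)$, so $|e_j|\le|(F_1r)_j|+\lambda a_j$. With $\psi(x)=\max\{-\lambda,\min(x,\lambda)\}$, this gives $\|e-\psi[e]\|\le\|r\|$. Also $e=K(\bar u-e)$ and $\psi$ is odd, so Lemma A.1(i) gives $e^T\psi[e-\bar u]\le0$. Hence
$$
\|e\|^2\le e^T(e-\psi[e])+e^T(\psi[e]-\psi[e-\bar u])\le\|e\|\big(\|r\|+2\omega|\bar u|_\lambda\big), \tag{A.5}
$$
because the $j$th entry of $\psi[e]-\psi[e-\bar u]$ has size at most $\min(|\bar u_j|,2\omega\lambda)$.

Finally, $|\beta|_\lambda\le|\bar u|_\lambda+\|r\|$ and $\|\beta-F_1\beta\|\le\|e\|+\|r\|$. The result follows from (A.3)–(A.5). ∎

### A.3. The risk without signal

**Lemma A.5.** *For Gaussian noise and any design, there are absolute constants $c_1,c_2>0$ such that*
$$
c_1N(\omega\lambda)\le\mathbb E\|J(\xi)\|^2\le c_2\,\omega^3N(\lambda/5).
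$$

*Proof.* Let $u=J(\xi)$, with subgradient $s$, and write $\xi^t=F_t\xi$ for $0<t\le1$.

*Lower bound.* Applying $tF_t$ to (A.2) gives
$$
t\xi^t=u-(1-t)F_tu+t\lambda F_ts .
$$
By Lemma A.1(iii), $t(|\xi_j^t|-\omega\lambda)_+\le|u_j|+u_j^*$. Lemma A.1(iv) then yields
$$
\sum_j\sup_t\,t^2(|\xi_j^t|-\omega\lambda)_+^2\le9\|u\|^2 .
$$
For $Y\sim N(0,v)$ and $\mu>0$,
$$
\mathbb E(|Y|-\mu)_+^2\ge v\Pr(\mu+\sqrt v\le|Y|\le\mu+2\sqrt v)\ge\sqrt{2/\pi}\,e^{-4}\,ve^{-\mu^2/v}.
$$
The lower bound follows, since the expectation of a supremum is at least the supremum of the expectations.

*Upper bound.* We bound each level set of $u$ using the amount of smoothing that matches its level. Put $W_j(t)=|\xi_j^t|\,1\{|\xi_j^t|>\lambda/2\}$. We claim that, for every $t\in(0,1]$,
$$
\#\{j:|u_j|>\omega\lambda t\}\le\frac{10\omega}{\lambda}\sum_jW_j(t). \tag{A.6}
$$

Let $h=u-t\xi^t$. Since $tK\xi^t=\xi-\xi^t$, equation (A.2) becomes $u+\lambda s-\xi^t=-Kh$. Define
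$$
T=\{j:|h_j|>a_j\lambda t/2\},\qquad H=\{j:|\xi_j^t|>\lambda/2\}.
$$
Lemma A.1(i), with $\varphi(x)=\operatorname{sign}(x)1\{|x|>\lambda t/2\}$, gives
$$
\sum_{j\in T}a_j\operatorname{sign}(h_j)(u_j+\lambda s_j-\xi_j^t)\le0 .
$$
For $j\in T\setminus H$ we have $|h_j|>t|\xi_j^t|$. Then $u_j$ has the sign of $h_j$, and the summand is at least $\lambda/2$. For $j\in T\cap H$ we have $\operatorname{sign}(h_j)u_j\ge-|\xi_j^t|$ and $\lambda\le2|\xi_j^t|$, so the summand is at least $-4\omega W_j(t)$. Thus $\#(T\setminus H)\le8\omega\lambda^{-1}\sum_jW_j(t)$. Also $\#H\le2\lambda^{-1}\sum_jW_j(t)$, and $|u_j|\le\omega\lambda t$ outside $T\cup H$. This proves (A.6).

Multiplying (A.6) by $2\omega^2\lambda^2t$ and integrating gives
$$
\sum_j\min(u_j^2,\omega^2\lambda^2)\le20\,\omega^3\lambda\sum_j\int_0^1tW_j(t)\,dt .
$$
Since $u=\xi^1-\lambda F_1s$, we also have $|u_j|\le|\xi_j^1|+\omega\lambda$. This is at most $2\omega\lambda$ if $W_j(1)=0$, and at most $3\omega W_j(1)$ otherwise. Hence
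$$
\|u\|^2\le80\,\omega^3\lambda\sum_j\int_0^1tW_j(t)\,dt+9\omega^2\sum_jW_j(1)^2. \tag{A.7}
$$

We now take expectations. Let $f(v)=ve^{-\lambda^2/(25v)}$ and $N_j=\sup_tt^2f(v_j(t))$, so that $\sum_jN_j=N(\lambda/5)$. A standard normal $Z$ satisfies $\Pr(|Z|>x)\le e^{-x^2/2}$. By the Cauchy–Schwarz inequality,
$$
\mathbb EW_j(1)^2\le\sqrt3\,v_j(1)e^{-\lambda^2/(16v_j(1))}\le\sqrt3\,N_j .
$$
With $v=v_j(t)$, and for an absolute constant $c$,
$$
\mathbb EW_j(t)=\sqrt{2v/\pi}\,e^{-\lambda^2/(8v)}\le\min\Big\{f(v)^{1/2},\frac{c\,f(v)^2}{\lambda^3}\Big\}\le\min\Big\{\frac{\sqrt{N_j}}{t},\frac{cN_j^2}{\lambda^3t^4}\Big\}.
$$
The second entry of the minimum uses $1/8>2/25$. Splitting the integral at $t=\sqrt{N_j}/\lambda$ gives
$$
\lambda\int_0^1t\,\mathbb EW_j(t)\,dt\le(1+c/2)N_j .
$$
Substituting these bounds in (A.7) completes the proof. ∎

### A.4. Proofs of Theorem 3.1 and Corollary 3.1

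Let $R^\circ(\beta)=\mathbb E\|J(\beta+\xi)-\beta\|^2$. Lemma A.2 gives $R(\beta)\asymp R^\circ(\beta)$ for every $\beta$. Lemma A.3 and Minkowski's inequality give
$$
|R^\circ(\beta)^{1/2}-R^\circ(0)^{1/2}|\lesssim\Psi(\lambda)^{1/2},
$$
and Lemma A.4 gives $\Psi(\lambda)\lesssim R^\circ(\beta)$. Together these prove (3.1), without using normality. Lemma A.5 gives (3.2). Relation (3.3) follows because $\Psi(\mu)\le\Psi(c\mu)\le c^2\Psi(\mu)$ for $c\ge1$.

The first claim of the corollary is immediate from (3.3). For the second, let $\hat\beta$ and $\hat\beta'$ correspond to noise vectors $\varepsilon$ and $\varepsilon'$. Monotonicity in (A.1) gives $\|X(\hat\beta-\hat\beta')\|\le\|\varepsilon-\varepsilon'\|$. So $\|\hat\beta-\beta\|$ is a $(nb)^{-1/2}$-Lipschitz function of $\varepsilon$, and the Gaussian Poincaré inequality bounds its variance by $\sigma^2/(nb)\to0$. It therefore tends to zero in probability exactly when $R(\beta)\to0$. Now apply the first claim with $\mathcal C=\{\beta\}$. ∎

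### A.5. Proof of Theorem 3.2

Let $g$ solve (A.2) with $x=\xi$ and with $\lambda/2$ in place of $\lambda$, and let $s^0$ be its subgradient. Put $\Gamma=\|g\|$. Then $g=0$ if $\|\xi\|_\infty\le\lambda/2$, and Lemma A.5 gives the bound on $\mathbb E\Gamma^2$. By (A.1), $h=\hat\beta-\beta-g$ satisfies
$$
C(h+g)+Kh+\lambda(\hat s-s^0/2)=g-K\beta. \tag{A.8}
$$

Let $\ell=\lambda/(8\omega B)$. Let $\varphi$ be the odd function equal to $x^2/(2\ell)$ on $[0,\ell]$ and to $x-\ell/2$ on $[\ell,\infty)$. It is nondecreasing and 1-Lipschitz, with $|\varphi(x)|\le x^2/(2\ell)$ and $(x-\varphi(x))^2\le2\ell|\varphi(x)|$. Thus $z=\varphi[h]$ satisfies
$$
|z_j|\le\frac{h_j^2}{2\ell},\qquad B\|h-z\|^2\le\frac\lambda4\|z\|_1. \tag{A.9}
$$

We multiply (A.8) by $z$ and bound the three terms on the left. First,
$$
z^TC(h+g)\ge\tfrac12z^TCz-\tfrac12B\|h-z+g\|^2\ge\tfrac12z^TCz-\tfrac\lambda4\|z\|_1-B\Gamma^2 .
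$$
Second, $z^TKh\ge z^TKz$ by Lemma A.1(i). Third, if $j>q$ and $|h_j|>|g_j|$, then $\hat s_j=\operatorname{sign}(z_j)$, so $z_j(\hat s_j-s_j^0/2)\ge\frac12|z_j|$. For every other $j$ this product is at least $\frac12|z_j|-2|z_j|$. When $|h_j|\le|g_j|$, (A.9) gives $2\lambda|z_j|\le8\omega Bg_j^2$.

Collecting terms and using $B\ge1$, we obtain
$$
\tfrac12z^T(C+K)z+\tfrac\lambda4\|z\|_1\le(2\lambda\sqrt q+\|K\beta\|+\Gamma)\|z\|+9\omega B\Gamma^2\le D\|z\|+D^2. \tag{A.10}
$$
If $\|z\|>D$, the right side is at most $2D\|z\|$. Then $\|z\|_1\le(8D/\lambda)\|z\|\le\sqrt{q_0}\|z\|$, and (RE) gives $\|z\|\le4D/\kappa$. The last bound also holds if $\|z\|\le D$. By (A.9) and (A.10), $\|h-z\|^2\le5D^2/\kappa$. Since $\Gamma\le D/4$,
$$
\|\hat\beta-\beta\|\le\|z\|+\|h-z\|+\Gamma\le7D/\kappa. \qquad∎
$$

### A.6. Proof of Theorem 3.3

We combine the witness construction of Wainwright (2009) with the maximum principle of Lemma A.1(ii). Put $\zeta^t=(I+tK_{22})^{-1}\zeta$. By (a) and a union bound, with probability at least $1-\alpha$,
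$$
\|\zeta^t\|_\infty\le\eta\lambda/2,\qquad\|A_{11}^{-1}\xi_{(1)}\|_\infty\le\sigma_1\sqrt{2\log(2q/\alpha)} .
$$
We work on this event.

Let $Q$ be the Grace objective divided by $2n$. Define $\tilde Q$ by replacing $\|x_{(1)}\|_1$ in $Q$ with $\theta^Tx_{(1)}$, so that $\tilde Q\le Q$. For fixed $x_{(2)}=z$, the minimizer of $\tilde Q$ is
$$
x_{(1)}=A_{11}^{-1}(C_{11}\beta_{(1)}+\xi_{(1)}-\lambda\theta-A_{12}z). \tag{A.11}
$$
Substituting it leaves, up to a constant, the convex function
$$
P(z)=\tfrac12z^T(K_{22}+\Omega)z-(\zeta+\chi)^Tz+\lambda\|z\|_1 ,
$$
where $\chi$ is the vector inside the norm in (3.4). The matrix $K_{22}+\Omega$ is a Schur complement of $A$, so it is positive semidefinite.

We claim that $P$ has a minimizer and that every minimizer satisfies $\|z\|_\infty\le\omega t\lambda$. If $t=0$, then $\|\zeta+\chi\|_\infty<\lambda$, so zero is the only minimizer.

Let $t>0$, $g=t\zeta^t$ and $\ell=t\eta\lambda/2$. Then $\|g\|_\infty\le\ell$ and $K_{22}g=\zeta-\zeta^t$. Let $z$ minimize $P$ over the box $|z_j-g_j|\le2\ell a_j$, $j>q$. In this box $\|z\|_\infty\le3\omega\ell$, so $\|\Omega z\|_\infty<\eta\lambda/2$.

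Suppose that the largest value of $|z_j-g_j|/a_j$ exceeds $\ell$, and let $j$ attain it. Assume that $z_j-g_j>0$; the other case is symmetric. Then $z_j>0$. Lemma A.1(ii), applied to $z-g$ extended by zeros, gives $(K_{22}(z-g))_j\ge0$. Hence
$$
\frac{\partial P}{\partial z_j}=(K_{22}(z-g))_j+(\Omega z)_j-\zeta_j^t-\chi_j+\lambda>-\frac{\eta\lambda}2-\frac{\eta\lambda}2+\eta\lambda=0 .
$$
A small decrease of $z_j$ stays in the box and lowers $P$, which is a contradiction.

Thus every minimizer over the box satisfies $|z_j-g_j|\le\ell a_j$ for all $j$. Such a point is interior, so it is a global minimizer. The set of global minimizers is convex and misses the boundary of the box, so it lies inside the box. Every minimizer therefore has $\|z\|_\infty\le(1+\omega)\ell\le\omega t\lambda$, as claimed.

By (A.11) and (b), every minimizer $x$ of $\tilde Q$ satisfies $\theta_jx_j>\omega t\lambda$ for $j\le q$. At these points $Q=\tilde Q$. Since $\tilde Q\le Q$ everywhere, the two functions have the same minimizers. Thresholding any of them at $\omega t\lambda$ gives the signs of $\beta$. ∎
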